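# A Short Convergence Proof for the String-Averaging Incremental Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Oliveira, Helou and Costa for the string-averaging incremental subgradient method. The proof consists of one inequality and one compactness argument. It does not use the Helou–De Pierro theory of optimality and feasibility operators, on which the original analysis rests. A rescaling of the same argument shows that the theorem's a priori hypotheses on the infeasibility of the iterates are redundant.

*Keywords:* convex optimization, incremental subgradients, subgradient projections, string averaging.

## 1. Introduction

Optimization models for tomographic reconstruction often combine a long sum of non-smooth terms with constraints onto which it is expensive to project. For such models, Oliveira, Helou and Costa [1] proposed running incremental subgradient steps along several strings, averaging the results as in [2], and applying subgradient projections to the average. The problem is

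$$\text{minimize } f(\mathbf x)\quad\text{subject to}\quad \mathbf x\in\mathbf X,\tag{1}$$

with the following data:

- **(i)** ordered sets $S_1,\dots,S_P$, the *strings*, which partition $\{1,\dots,m\}$;
- **(ii)** weights $w_1,\dots,w_P\ge0$ of sum $1$, with $\xi_i:=w_\ell$ for $i\in S_\ell$;
- **(iii)** the objective $f:=P\sum_{i=1}^m\xi_if_i$, where each $f_i:\mathbb R^n\to\mathbb R$ is convex;
- **(iv)** the feasible set $\mathbf X:=\{\mathbf x: h_j(\mathbf x)\le0,\ j=1,\dots,t\}$, where each $h_j:\mathbb R^n\to\mathbb R$ is convex.

The main result of [1], its Corollary 4.5, says that the iterates approach the solution set and that their objective values tend to the optimum. It is obtained from Lemmas 4.1 and 4.2 and Proposition 4.3 of that paper, together with two results imported from Helou and De Pierro [3]. These are a uniform decrease property of subgradient projections [3, Proposition 3.4] and an abstract convergence theorem [3, Theorem 2.5]. We replace this whole chain, imported results included, by Lemma 4.1 and Proposition 4.2 below.

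Related methods are often analyzed in two stages, first for asymptotic feasibility and then for optimality; see [4, Theorem 6.1] and [5, Propositions 2 and 3]. The analysis closest to ours is that of Iiduka [6], for parallel and incremental methods with fixed point constraints. Like Nedić [7], he keeps the objective gap and the feasibility residual in one inequality. He then separates an eventually monotone case from a non-monotone one, using a lemma of Maingé [8]. His Theorem 3.2 gives a subsequence converging to a solution, and convergence of the whole sequence under strict or strong convexity.

Our ingredients are also known. The estimate for a subgradient projection goes back to Polyak [9], and summation along an incremental pass is as in Nedić and Bertsekas [10]. Trapping the iterates near the solution set is classical [11, Chapter 2]. The idea of examining only the iterations at which the distance fails to decrease comes from Maingé's lemma and its variants [12, 13].

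The simplification lies in how these are combined. We examine the iterations at which the squared distance to the solution set falls by less than a vanishing multiple of the step-size. Along them, one inequality gives feasibility and optimality of the limit together, so neither a separate feasibility stage nor a monotone case is needed. We also leave each $f_i$ evaluated where the algorithm evaluates it. Continuity then replaces the error estimates of [1, Lemma 4.1].

Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the complete proof. Section 5, which that proof does not need, weakens the hypotheses and treats the tomographic model. Section 6 concludes.

## 2. Preliminary theory

Let $f^*$ and $\mathbf X^*$ be the optimal value and the solution set of (1). As in [1], we assume throughout that $\mathbf X^*\ne\emptyset$. We write $d_{\mathbf C}$ for the Euclidean distance to a set $\mathbf C$, and $[a]_+:=\max\{a,0\}$.

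A convex function $\varphi:\mathbb R^n\to\mathbb R$ is continuous and has a subgradient at every point [14, Corollary 10.1.1 and Theorem 23.4]. In particular, $\mathbf X^*$ is closed. For $\mathbf g\in\partial\varphi(\mathbf u)$, $\alpha\ge0$ and $\mathbf z\in\mathbb R^n$, expanding the square and using $\langle\mathbf g,\mathbf u-\mathbf z\rangle\ge\varphi(\mathbf u)-\varphi(\mathbf z)$ gives

$$\|\mathbf u-\alpha\mathbf g-\mathbf z\|^2\le\|\mathbf u-\mathbf z\|^2-2\alpha\big(\varphi(\mathbf u)-\varphi(\mathbf z)\big)+\alpha^2\|\mathbf g\|^2.\tag{2}$$

## 3. The algorithm

Fix $\sigma\in(0,1]$ and relaxation parameters $\nu_1,\dots,\nu_t\in[\sigma,2-\sigma]$. The following is Algorithm 3.2 of [1] in lighter notation.

**Algorithm 3.1.** Take any $\mathbf x^0\in\mathbb R^n$ and step-sizes $\lambda_k\ge0$. Obtain $\mathbf x^{k+1}$ from $\mathbf x^k$ as follows.

*Step 1 (strings).* For each $\ell$, start at $\mathbf x^k$ and run through the indices $i\in S_\ell$ in order. At index $i$, call the current point $\mathbf u_i^k$, choose $\mathbf g_i^k\in\partial f_i(\mathbf u_i^k)$, and move to $\mathbf u_i^k-\lambda_k\mathbf g_i^k$. Call the last point $\mathbf x_\ell^k$.

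*Step 2 (averaging).* Set $\mathbf s_0^k:=\sum_\ell w_\ell\mathbf x_\ell^k$.

*Step 3 (subgradient projections).* For $j=1,\dots,t$, choose $\mathbf h_j^k\in\partial h_j(\mathbf s_{j-1}^k)$ and set

$$\mathbf s_j^k:=\mathbf s_{j-1}^k-\nu_j\frac{[h_j(\mathbf s_{j-1}^k)]_+}{\|\mathbf h_j^k\|^2}\,\mathbf h_j^k,$$

with $\mathbf s_j^k:=\mathbf s_{j-1}^k$ if $\mathbf h_j^k=\mathbf 0$. Finally, set $\mathbf x^{k+1}:=\mathbf s_t^k$.

We shall use the step-size rule

$$\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\tag{3}$$

and a bound $G<\infty$ on the subgradients that the algorithm selects:

$$\|\mathbf g_i^k\|\le G,\qquad\|\mathbf h_j^k\|\le G\qquad\text{for all }i,j,k.\tag{4}$$

## 4. Convergence analysis

Let $r_j^k:=[h_j(\mathbf s_{j-1}^k)]_+/\|\mathbf h_j^k\|$, with $r_j^k:=0$ if $\mathbf h_j^k=\mathbf 0$. We track a distance, a feasibility residual and an objective gap:

$$d_k:=d_{\mathbf X^*}(\mathbf x^k),\qquad R_k:=\max_j r_j^k,\qquad E_k:=\sum_{i=1}^m\xi_if_i(\mathbf u_i^k)-\frac{f^*}{P}.$$

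The gap $E_k$ may be negative.

**Lemma 4.1.** *If (4) holds, then for all $i,j,k$,*

$$\|\mathbf u_i^k-\mathbf x^k\|\le mG\lambda_k,\qquad\|\mathbf s_j^k-\mathbf x^k\|\le mG\lambda_k+2tR_k,\qquad h_j(\mathbf s_{j-1}^k)\le GR_k,\tag{5}$$

*where the middle bound includes $j=0$, and*

$$\sigma R_k^2+2\lambda_kE_k\le d_k^2-d_{k+1}^2+mG^2\lambda_k^2.\tag{6}$$

*Proof.* Each string makes at most $m$ moves, each of length at most $G\lambda_k$. The $j$th projection moves by $\nu_jr_j^k\le2R_k$. This gives the first two bounds in (5). The third follows from the definition of $r_j^k$ if $\mathbf h_j^k\ne\mathbf 0$. Otherwise $\mathbf s_{j-1}^k$ minimizes $h_j$, so $h_j(\mathbf s_{j-1}^k)\le0$ because $\mathbf X\neq\emptyset$.

Let $\mathbf z$ be the point of $\mathbf X^*$ nearest to $\mathbf x^k$. Sum (2) along each string, and use the convexity of $\|\cdot\|^2$ and the identity $\sum_i\xi_if_i(\mathbf z)=f^*/P$:

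$$\|\mathbf s_0^k-\mathbf z\|^2\le\sum_\ell w_\ell\|\mathbf x_\ell^k-\mathbf z\|^2\le d_k^2-2\lambda_kE_k+mG^2\lambda_k^2.$$

If $r_j^k>0$, then (2) with $\varphi=h_j$ and $\alpha=\nu_jr_j^k/\|\mathbf h_j^k\|$, together with $h_j(\mathbf z)\le0$, gives

$$\|\mathbf s_j^k-\mathbf z\|^2\le\|\mathbf s_{j-1}^k-\mathbf z\|^2-\nu_j(2-\nu_j)(r_j^k)^2.$$

This holds trivially if $r_j^k=0$. Adding these inequalities yields (6), since $\nu_j(2-\nu_j)\ge\sigma$ and $d_{k+1}\le\|\mathbf s_t^k-\mathbf z\|$. ∎

**Proposition 4.2.** *If (3) and (4) hold and $\{\mathbf x^k\}$ is bounded, then $d_k\to0$ and $f(\mathbf x^k)\to f^*$.*

*Proof.* Fix $\varepsilon>0$. We claim that there is an integer $N\ge1$ such that

$$d_{k+1}^2\le\max\{\varepsilon,\ d_k^2-\lambda_k/N\}\qquad\text{for all }k\ge N.\tag{7}$$

Otherwise, for each $N$ the inequality fails at some $k=k_N\ge N$. At these indices $d_{k+1}^2>\varepsilon$ and, by (6),

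$$\sigma R_k^2<\lambda_k(\eta_N-2E_k),\qquad\text{where }\eta_N:=1/N+mG^2\lambda_{k_N}\to0.\tag{8}$$

Take limits along a subsequence of $\{k_N\}$ on which $\mathbf x^k$ converges, say to $\bar{\mathbf x}$. By (5), every $\mathbf u_i^k\to\bar{\mathbf x}$, so $E_k\to(f(\bar{\mathbf x})-f^*)/P$. Now (8) has two consequences.

- **(a)** Its right side is positive. Hence $2E_k<\eta_N$, and so $f(\bar{\mathbf x})\le f^*$.
- **(b)** Its right side tends to $0$. Hence $R_k\to0$, and (5) gives $\mathbf s_j^k\to\bar{\mathbf x}$ and then $h_j(\bar{\mathbf x})\le0$, for all $j$.

Thus $\bar{\mathbf x}\in\mathbf X^*$ and $\mathbf x^{k+1}=\mathbf s_t^k\to\bar{\mathbf x}$. This contradicts $d_{k+1}^2>\varepsilon$ and proves (7).

If $d_{k+1}^2>\varepsilon$ for every $k\ge N$, then (7) gives $\sum_{k\ge N}\lambda_k\le Nd_N^2$, contrary to (3). So $d_k^2\le\varepsilon$ for some $k>N$, and by (7) for all later $k$. Therefore $d_k\to0$. All cluster points of the bounded sequence $\{\mathbf x^k\}$ then lie in $\mathbf X^*$, so $f(\mathbf x^k)\to f^*$ by continuity. ∎

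The theorem of Oliveira, Helou and Costa follows. We state it with all its original hypotheses.

**Corollary 4.3** ([1, Corollary 4.5]). *Let $\{\mathbf x^k\}$ be generated by Algorithm 3.1. Assume that:*

1. *the sets $\partial f_i(\mathbf x^k)\cup\partial f_i(\mathbf u_i^k)$ are bounded uniformly in $i$ and $k$, and the sequences $\{\mathbf h_j^k\}_k$ are bounded;*
2. *$\{\mathbf x:h_j(\mathbf x)\le0\}$ is bounded for some $j$;*
3. *the step-sizes satisfy (3);*
4. *$\mathbf X^*$ and $\{d_{\mathbf X}(\mathbf x^k)\}$ are bounded, and $[f(\mathcal P_{\mathbf X}(\mathbf x^k))-f(\mathbf x^k)]_+\to0$, where $\mathcal P_{\mathbf X}$ is the projection onto $\mathbf X$.*

*Then $d_{\mathbf X^*}(\mathbf x^k)\to0$ and $f(\mathbf x^k)\to f^*$.*

*Proof.* Hypothesis 1 gives (4). Hypothesis 2 makes $\mathbf X$ bounded, so $\{\mathbf x^k\}$ is bounded by hypothesis 4. Proposition 4.2 applies. ∎

## 5. Weaker hypotheses and the tomographic model

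The relations (5) and (8) survive a contraction towards a solution. This lets us dispense with any a priori bound on the iterates.

**Proposition 5.1.** *If (3) and (4) hold and $\mathbf X^*$ is bounded, then $d_k\to0$ and $f(\mathbf x^k)\to f^*$. In particular, hypothesis 4 can be deleted from Corollary 4.3, and at the same time hypothesis 2 can be weakened to boundedness of $\mathbf X^*$.*

*Proof.* To obtain $d_k\to0$, the proof of Proposition 4.2 used boundedness only to extract a convergent subsequence of $\{\mathbf x^{k_N}\}$. Once $d_k\to0$, the iterates are bounded and $f(\mathbf x^k)\to f^*$ follows as before. So it suffices to rule out $d_{k_N}\to\infty$.

Suppose that this happens, and consider only indices $k=k_N$ with $d_k\ge1$. Let $\mathbf z^k$ be the point of $\mathbf X^*$ nearest to $\mathbf x^k$. For each point $\mathbf y$ among $\mathbf x^k,\mathbf u_i^k,\mathbf s_j^k$, put $\tilde{\mathbf y}:=\mathbf z^k+(\mathbf y-\mathbf z^k)/d_k$. Put also $\tilde R_k:=R_k/d_k$. Since $f(\mathbf z^k)=f^*$ and $h_j(\mathbf z^k)\le0$, convexity gives

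$$\tilde E_k:=\sum_i\xi_if_i(\tilde{\mathbf u}_i^k)-\frac{f^*}P\le\frac{E_k}{d_k},\qquad h_j(\tilde{\mathbf s}_{j-1}^k)\le\frac{h_j(\mathbf s_{j-1}^k)}{d_k}\le G\tilde R_k.$$

Distances between the points are divided by $d_k\ge1$, so (5) holds with tildes. So does (8), because

$$\sigma\tilde R_k^2\le\frac{\sigma R_k^2}{d_k}<\frac{\lambda_k(\eta_N-2E_k)}{d_k}\le\lambda_k(\eta_N-2\tilde E_k).$$

The point $\tilde{\mathbf x}^k$ is at distance $1$ from $\mathbf z^k$ and $d_k-1$ from $\mathbf x^k$, so $d_{\mathbf X^*}(\tilde{\mathbf x}^k)=1$. As $\mathbf X^*$ is bounded, a subsequence of these points converges to some $\bar{\mathbf x}$ with $d_{\mathbf X^*}(\bar{\mathbf x})=1$. But (a) and (b) above were deduced from (5) and (8) alone, so they give $\bar{\mathbf x}\in\mathbf X^*$, a contradiction. ∎

**Remark 5.2.** The bound on $\mathbf h_j^k$ cannot be removed from Proposition 5.1. Take $n=m=P=t=1$, $f(x)=-x$, $h_1(x)=e^{x^2}-2$, $\nu_1=1$, $\lambda_k=(k+1)^{-1/2}$ and $\mathbf x^0=1$. From a point $y\ge1$, the subgradient projection moves left by less than $1/(2y)$. Hence $\mathbf x^k\ge\sqrt{k+1}$ implies

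$$\mathbf x^{k+1}\ge\sqrt{k+1}+\frac1{2\sqrt{k+1}}\ge\sqrt{k+2}.$$

The iterates therefore diverge, although $\mathbf X$ is compact.

**The tomographic model.** The experiments in [1] minimize $\|A\mathbf x-\mathbf b\|_1$, where $A$ is a discretized Radon transform. The constraint functions are $h_1=TV-\tau$ and $h_2=d_{\mathbb R^n_+}$. Here $\tau\ge0$, and $TV$ is the discrete total variation with zero boundary values, which is a norm. Thus $\mathbf X$ is compact and contains $\mathbf 0$. All the $f_i$ and $h_j$ are globally Lipschitz, so (4) holds. Proposition 5.1 gives convergence from every starting point and for all step-sizes satisfying (3). The further appeal to [3, Corollary 2.7], made in [1] to verify hypothesis 4, is unnecessary.

## 6. Final comments

The main theorem of [1] follows from the elementary estimate (2), the continuity of convex functions and the Bolzano–Weierstrass theorem. The proof uses the algorithm only through (5) and (6). It therefore applies unchanged if the order within each string, or the parameters $\nu_j\in[\sigma,2-\sigma]$, vary with $k$. Like the original theorem, the result is finite-dimensional and gives no rate of convergence.
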